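# Iterated rounding and $k$-slope inequalities for the network design arc set with variable upper bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Atamtürk and Günlük showed that two consecutive applications of mixed-integer rounding (MIR) remove every fractional extreme point from the relaxation of the network design arc set with variable upper bounds. We show that inequalities of this kind can nevertheless close very little of the integrality gap. We give instances with $n$ commodities in which one round of MIR yields the convex hull of each of the four classical restrictions of the set. For a suitable objective, their inequalities close an arbitrarily small fraction of the gap on these instances, and $r$ rounds of all split cuts close a fraction $2^{-n^{1/(r-1)+o(1)}}$ for every fixed $r\ge2$.

We also consider all valid inequalities with at most $k$ distinct nonzero coefficients per unit of flow. For $2\le k\le n$ we determine the fraction of the gap that they close in the worst case, up to a factor $4(k+1)$. It is the reciprocal of a generalized Fibonacci number. For $k=1$ and $n\ge 2$ the worst case is zero.

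## 1 Introduction

Let $N=\{1,\dots,n\}$, let $a_i>0$ for $i\in N$, and let $a_0\ge0$. This paper concerns the *network design arc set with variable upper bounds*

$$\mathcal P=\Big\{x\in\mathbb R^N_+,\ y\in\mathbb Z_+,\ z\in\{0,1\}^N\ :\ \sum_{i\in N}a_ix_i\le a_0+y,\ \ x\le z\Big\}.$$

Here $a_ix_i$ is the flow of commodity $i$ on an arc and $y$ is the installed capacity. We call commodity $i$ *open* if $z_i=1$. Four well-studied sets are restrictions of $\mathcal P$: the splittable flow arc set $\mathcal Q$ (where $z=\mathbf 1$), the unsplittable flow arc set $\mathcal R$ (where $x=z$), the single node fixed-charge flow set $\mathcal T$ (where $y=0$), and the binary knapsack set $\mathcal K$ (where $x=z$ and $y=0$).

Atamtürk and Günlük [1] extended the standard inequalities for these four sets to $\mathcal P$. Their MIR inequalities cut off every fractional extreme point of the continuous relaxation $\operatorname{relax}(\mathcal P)$. Moreover, the extreme points of $\operatorname{conv}(\mathcal P)$ are extreme in their strengthened relaxation [1, Propositions 22 and 23]. We ask how close this relaxation is to $\operatorname{conv}(\mathcal P)$, and how much is gained by rounding more often or by allowing more general flow coefficients.

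Given an affine objective $c$, let $\zeta(X)=\inf\{c(p):p\in X\}$. Suppose that the gap $\zeta(\mathcal P)-\zeta(\operatorname{relax}(\mathcal P))$ is finite and positive. A set $X$ with $\mathcal P\subseteq X\subseteq\operatorname{relax}(\mathcal P)$ then closes the fraction

$$\gamma(X)=\frac{\zeta(X)-\zeta(\operatorname{relax}(\mathcal P))}{\zeta(\mathcal P)-\zeta(\operatorname{relax}(\mathcal P))}$$

of the gap. All our negative results come from the instances $\mathcal P_M$ with

$$a_0=0,\qquad a_i=M+M^{-3i}\quad(i\in N), \tag{1}$$

where $n\ge2$ and $M\ge2^{n+1}$ is an integer, together with the objective (5) below. One round of MIR describes all four restrictions of $\mathcal P_M$ completely. Yet the inequalities of [1] close at most a fraction $2/M$ of the gap.

Our first main result concerns the set $\mathcal S_r$ obtained after $r$ rounds of all split cuts. On $\mathcal P_M$ we have $\gamma(\mathcal S_1)\le5/M$, and for every fixed $r\ge2$,

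$$2^{-O(n^{1/(r-1)}\log n)}\ \le\ \gamma(\mathcal S_r)\ \le\ 2^{-\Omega(n^{1/(r-1)})}.$$

Our second main result does not depend on how the inequalities are derived. Write a valid inequality as

$$\sum_{i\in N}\alpha_ia_ix_i\ \le\ \beta(y,z), \tag{2}$$

with $\beta$ affine. We call the nonzero values among the $\alpha_i$ its *slopes*, and we call (2) a *$k$-slope inequality* if it has at most $k$ distinct slopes. No restriction is placed on $\beta$. Let $\mathcal C_k$ be the set of points of $\operatorname{relax}(\mathcal P)$ that satisfy all valid $k$-slope inequalities. Let $\varphi(n,k)$ be the infimum of $\gamma(\mathcal C_k)$ over all instances with $n$ commodities and all objectives with a finite positive gap. For $k\ge2$ define

$$f_k(j)=1\quad(1\le j\le k),\qquad f_k(j)=f_k(j-1)+f_k(j-k+1)\quad(j>k).$$

We prove that $\varphi(n,1)=0$ for $n\ge2$, and that

$$\frac1{4(k+1)f_k(n)}\ \le\ \varphi(n,k)\ \le\ \frac1{f_k(n)}\qquad(2\le k\le n).$$

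Thus two slopes always close a fraction of the gap that is independent of the data. This fraction is of order $2^{-n}$, and a third slope changes the base from $2$ to the golden ratio.

The rest of this section reviews earlier work. Section 2 gives the basic properties of $\mathcal P_M$. Section 3 treats split closures and Section 4 treats $k$-slope inequalities.

We write $v(S)=\sum_{i\in S}v_i$ and $Z_j=z_1+\dots+z_j$, with $Z_j=0$ for $j\le0$. It is often convenient to describe a convex combination as the mean of a random point. All such random points take finitely many values.

### 1.1 Inequalities for the arc set and its restrictions

For $a_0=0$, Magnanti et al. [16] prove that $\operatorname{conv}(\mathcal Q)$ is obtained by adding the residual capacity inequalities to $\operatorname{relax}(\mathcal Q)$. These inequalities have one slope, and each follows from a single application of MIR; see the survey [2]. The flow cover inequalities for $\mathcal T$ [18] also have one slope. The basic inequalities for $\mathcal R$ are the $c$-strong inequalities [6].

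All families derived in [1] have one slope, except for the augmented MIR inequalities [1, (28)]. These have slopes $1$ and $\lfloor a_i\rfloor/a_i$, which lie within a factor two of one another when all $a_i\ge1$. Inequalities for $\mathcal T$ with more varied slopes arise, for example, by lifting flow covers [14].

### 1.2 Split closures

By an *integral form* we mean a linear function $\pi$ of $(y,z)$ with integer coefficients. Following Cook et al. [9], let $\mathcal S_0=\operatorname{relax}(\mathcal P)$ and

$$\mathcal S_r=\bigcap_{\pi,\nu}\operatorname{conv}\{p\in\mathcal S_{r-1}:\ \pi(p)\le\nu\ \text{ or }\ \pi(p)\ge\nu+1\}, \tag{3}$$

where $\pi$ ranges over integral forms and $\nu$ over integers. MIR inequalities are split cuts [17]. Hence every inequality obtained by $r$ rounds of MIR is valid for $\mathcal S_r$.

### 1.3 Strength of cutting planes

Worst-case comparisons of classes of inequalities were developed by Goemans [13]. Dey et al. [12] study the closure of all sparse inequalities, which, like $\mathcal C_k$, is defined by the form of the coefficients. Basu et al. [3] show that the first split closure can be arbitrarily weak for two-row sets. Lower bounds on split rank for other classes of polyhedra appear in [5, 9, 10, 11].

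For single node fixed-charge problems, relaxations with good approximation guarantees are known [4, 7]. Those guarantees are relative to the optimal value rather than the gap, so they do not conflict with our results. We know of no earlier bounds on $\varphi(n,k)$, or on the fraction of the gap closed by repeated rounding for $\mathcal P$.

Two of our tools are standard. Showing by induction that a point survives each round is the method of Chvátal et al. [8], used for split cuts by Cornuéjols and Li [10]. The arrangement of intervals in Lemma 10 is systematic sampling [15].

## 2 Basic properties of $\mathcal P_M$

Let $\delta_i=M^{-3i}$, so that $\sum_{j\ge i}\delta_j\le2\delta_i<1$. We use the coordinates $(t,z,u)$, where

$$t=y-Mz(N),\qquad u_i=a_i(z_i-x_i).$$

The integral forms in $(y,z)$ are exactly the integral forms in $(t,z)$. The set $\operatorname{relax}(\mathcal P_M)$ is given by

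$$t+u(N)\ge\sum_{i\in N}\delta_iz_i,\qquad 0\le u_i\le a_iz_i,\quad z_i\le1\quad(i\in N), \tag{4}$$

since $y\ge0$ is implied when $a_0=0$. The set $\mathcal P_M$ consists of the solutions of (4) with $(t,z)$ integral.

**Proposition 1** *For each of the restrictions $\mathcal Q,\mathcal R,\mathcal T,\mathcal K$ of $\mathcal P_M$, at most one round of MIR gives the convex hull.*

**Proof** For $\mathcal Q$ this is the result of [16] quoted in Section 1.1. As $a_0=0$, the relaxations of $\mathcal T$ and $\mathcal K$ are $\{x=\mathbf 0,\ \mathbf 0\le z\le\mathbf 1\}$ and $\{\mathbf 0\}$, and both are integral.

The set $\mathcal R$ consists of the integer solutions of $\mathbf 0\le z\le\mathbf 1$ and $t\ge z_i$, $i\in N$. This system is totally unimodular, so it describes $\operatorname{conv}(\mathcal R)$. The inequality $t\ge z_i$ is the $c$-strong inequality of $\{i\}$. It is obtained by rounding $t+(1-z_i)\ge\delta_i$. ∎

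On $\mathcal P_M$ we always minimize

$$c=\hat c+1-z_n,\qquad\text{where}\quad\hat c=t+\sum_{i\in N}u_i/\delta_i. \tag{5}$$

In the original variables, this objective has a unit capacity cost, positive fixed charges, and a revenue for each unit of flow.

**Lemma 2** *Every solution of (4) satisfies $\hat c\ge\sum_i\delta_iz_i\ge0$. If in addition $t\notin(0,1)$ and $Z_{j-1}=0$, then $\hat c\ge z_j$.*

**Proof** The first claim follows from $\hat c\ge t+u(N)$. If $t\ge1$, then $\hat c\ge1\ge z_j$. If $t\le0$ and $Z_{j-1}=0$, then $u_i=0$ for $i<j$, and therefore

$$\sum_{i\in N}u_i/\delta_i\ \ge\ u(N)/\delta_j\ \ge\ (\delta_jz_j-t)/\delta_j\ \ge\ z_j-t.\qquad∎$$

**Corollary 3** *If $\mathcal P_M\subseteq X\subseteq\operatorname{relax}(\mathcal P_M)$, then $\zeta(X)-\delta_n\le\gamma(X)\le\zeta(X)$.*

**Proof** On (4) we have $c\ge\delta_nz_n+1-z_n\ge\delta_n$. Equality holds when only commodity $n$ is open, $t=\delta_n$ and $u=\mathbf 0$.

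At a point of $\mathcal P_M$ with $z\ne\mathbf 0$, Lemma 2 applied to the first open commodity gives $\hat c\ge1$. If $z=\mathbf 0$, then $\hat c\ge 0$. Hence $c\ge1$ on $\mathcal P_M$, with equality at the origin. Thus $\gamma(X)=(\zeta(X)-\delta_n)/(1-\delta_n)$ with $\delta_n\le\zeta(X)\le1$. ∎

## 3 Iterated mixed-integer rounding

In this section $\mathcal S_r$ refers to the instance $\mathcal P_M$. We begin with a sufficient condition for membership.

**Lemma 4** *Let $r\ge1$, and let $p=(t,z,u)$ satisfy $u_i\le a_iz_i$ for all $i$. Suppose that for every integral form $\pi$ there is a random point of $\mathcal S_{r-1}$ at which $\pi$ is always an integer and whose mean is $(t,z,u')$ for some $u'\le u$. Then $p\in\mathcal S_r$.*

**Proof** The linear map that sets $x_i$ to zero fixes $(t,z)$ and maps $\mathcal S_0$ into itself. By induction on $r$, it maps each convex hull in (3), and hence $\mathcal S_r$, into itself. By convexity, each of these hulls is closed under increasing $u_i$ to any value up to $a_iz_i$. For a given $\pi$ and every $\nu$, the hull in (3) contains $(t,z,u')$. It therefore contains $p$. ∎

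### 3.1 Points that survive $r$ rounds

We construct patterns of fractional values that allow all later commodities to be opened at no further cost. Let $v,\theta\in[0,1]^L$ with $L\le n$. We call $(v,\theta)$ an *$r$-ladder* if, for every set $I\subseteq N$ of $L$ consecutive indices, $\mathcal S_r$ contains all points with $t=0$ and

$$\begin{array}{lll}z_i=0,&u_i=0&\text{for } i\text{ before }I,\\ z_i=v_i,&u_i=\theta_i\delta_i&\text{for }i\in I,\\ z_i\in[0,1],\quad&u_i=0&\text{for } i\text{ after }I.\end{array} \tag{6}$$

Here $v$ and $\theta$ are indexed by $I$ in increasing order. The *length* of the ladder is $L$, and its *cost* is the sum of the entries of $\theta$. As $\mathcal S_r$ is convex, it suffices to check the points (6) with $z_i\in\{0,1\}$ after $I$.

**Lemma 5** *The pair $v=4/M$, $\theta=5/M$ is a $1$-ladder of length one.*

**Proof** Let $I=\{i\}$ and fix binary values $z_j$ for $j>i$. We apply Lemma 4, varying only $t$, $z_i$ and $u_i$. Let $D=2\delta_i/M^3$, so that $\sum_{j>i}\delta_jz_j\le D\le2M^{-6}$. A pair $(t,z_i)$ with

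$$D+|t|\le Mz_i,\qquad z_i\le1 \tag{7}$$

extends to a solution of (4) with $u_i=\delta_iz_i+D+|t|$. The pair $(D,0)$ extends to a solution with $u_i=0$. Up to an integer constant, a given integral form equals $\pi_0t+\pi_iz_i$. Recall that $M\ge8$.

*Case 1: $|\pi_i|\ge M/2$.* Each of the intervals $[2/M,4/M]$ and $[4/M,6/M]$ contains a value $z_i$ with $\pi_iz_i\in\mathbb Z$. With $t=0$, both values satisfy (7). A convex combination of the two points has $z_i=4/M$ and $u_i=4\delta_i/M+D\le5\delta_i/M$.

*Case 2: $|\pi_i|<M/2$.* Define

$$(t',z_i')=\begin{cases}(D,\,0)&\text{if }\pi_0=0,\\(-\pi_iD/\pi_0,\,D)&\text{otherwise,}\end{cases}\qquad(t'',z_i'')=(0,1)-\Big(\frac M4-1\Big)(t',z_i').$$

The form takes the values $0$ and $\pi_i$ at these two pairs. We have $|t'|\le MD/2$, so the first pair either equals $(D,0)$ or satisfies (7). The second satisfies (7) because $|t''|\le M^2D/8\le1$ and $1/2\le z_i''\le1$.

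Give the two pairs the weights $1-4/M$ and $4/M$. Their mean is $(0,4/M)$, and the mean of $|t|$ is at most $2|t'|\le MD$. Hence the mean of $u_i$ is at most $4\delta_i/M+(M+1)D\le5\delta_i/M$. ∎

The next step uses the following observation. If a split involves a commodity placed after a ladder, that commodity can be adjusted to make the form integral. If the split involves no commodity in some interval, the ladder can be placed in that interval.

**Lemma 6** *Let $r\ge2$ and $E\ge1$ be integers. If there is an $(r-1)$-ladder of length $L$ and cost $W$, and $1+2EL\le n$, then there is an $r$-ladder of length $1+2EL$ and cost at most $2^{1-E}+2W$.*

**Proof** Let $(v',\theta')$ be the given ladder. Put $p_0=2^{-E}$ and $p_b=2^{b-1-E}$ for $1\le b\le E$. Then

$$p_0+\dots+p_{b-1}=p_b\quad(1\le b\le E),\qquad p_0+\dots+p_E=1. \tag{8}$$

Divide $I$ into its first index $g$ and consecutive blocks $I_1,\dots,I_E$, each made of two halves of length $L$. Set $v_g=p_0$ and $\theta_g=2p_0$. Set $v_i=p_b$ for $i\in I_b$, and set $\theta=p_b\theta'$ on each half of $I_b$. The cost is at most $2^{1-E}+2W$. Also $\theta_i\delta_i\le1\le M2^{-E}\le a_iv_i$ for $i\in I$, as Lemma 4 requires.

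Fix binary values after $I$ and an integral form $\pi$. We define random points $q^E,q^{E-1},\dots,q^0$, in this order. All of them have $t=0$ and agree with (6) outside $I$. Coordinates that are not specified below are zero. Once $q^b$ is defined, we let $m_i\in[0,1]$ be the mean of its coordinate $z_i$, for each $i\in I_b$.

Let $b\ge1$. For every $i\in I_{b+1}\cup\dots\cup I_E$, first draw $z_i\in\{0,1\}$ independently with mean $1-m_i$. Then complete $q^b$ as follows.

1. If $\pi$ has only zero coefficients on the second half of $I_b$, put $(z_i,u_i)=(v_i',\theta_i'\delta_i)$ on that half.
2. Otherwise put these values on the first half. Choose $j$ in the second half with $\pi_j\ne0$, and choose $z_j\in[0,1]$ so that $\pi$ takes an integer value. This is possible because $|\pi_j|\ge1$.

In both cases $\pi(q^b)$ is an integer, and $q^b\in\mathcal S_{r-1}$ because $(v',\theta')$ is an $(r-1)$-ladder.

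For $q^0$, put $z_g=1$ and $u_g=2\delta_g$, and draw $z_i\in\{0,1\}$ with mean $1-m_i$ in all blocks. This point belongs to $\mathcal P_M\subseteq\mathcal S_{r-1}$, and $\pi(q^0)$ is an integer.

Now select $q^b$ with probability $p_b$. The mean of $(z_g,u_g)$ is $(v_g,\theta_g\delta_g)$. For $i\in I_b$, equation (8) shows that the mean of $z_i$ is

$$p_bm_i+(p_0+\dots+p_{b-1})(1-m_i)=p_b=v_i.$$

For such $i$, only $q^b$ can have $u_i\neq0$, so the mean of $u_i$ is at most $\theta_i\delta_i$. Lemma 4 completes the proof. ∎

**Proposition 7** *On $\mathcal P_M$ with objective (5), $\gamma(\mathcal S_1)\le5/M$. If $r\ge2$ and $E\ge1$ are integers with $(2E+1)^{r-1}<n$, then $\gamma(\mathcal S_r)\le2^{r+1-E}$.*

**Proof** Suppose that an $r$-ladder has length $L<n$. Take $I=\{1,\dots,L\}$ and $z_n=1$ in (6). The objective value of this point is the cost of the ladder, and by Corollary 3 this cost bounds $\gamma(\mathcal S_r)$ from above. Lemma 5 now gives the first claim.

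For the second, apply Lemma 6 to the ladder of Lemma 5 a total of $r-1$ times. The result has length at most $(2E+1)^{r-1}$ and cost at most $2^{r-1}(5/M+2^{1-E})$. Since $E\le n-2$, we have $5/M\le2^{-E}$, and the claim follows. ∎

### 3.2 Inequalities obtained in $r$ rounds

We now show that the exponent $1/(r-1)$ is the correct one for these instances.

**Proposition 8** *Let $r\ge2$ and $B=\lceil n^{1/(r-1)}\rceil$. On $\mathcal P_M$ with objective (5),*

$$\gamma(\mathcal S_r)\ \ge\ \tfrac12\,(2B^{r-2})^{-(r-1)(B-1)}.$$

**Proof** Let $G_1=1$ and $G_{s+1}=(B^{s-1}+1)^{B-1}G_s$. We claim that for all $s\ge1$ and $j\in N$,

$$z_j\le G_s\hat c\quad\text{at every point of }\mathcal S_s\text{ with }Z_{j-B^{s-1}}=0. \tag{9}$$

For $s=1$, such a point is a convex combination of solutions of (4) with $t\notin(0,1)$. These solutions also have $Z_{j-1}=0$, so Lemma 2 applies.

Assume (9) for $s$ and let $L=B^{s-1}$. The inequality

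$$z_j\le G_s\hat c+Z_{j-L} \tag{10}$$

holds on $\mathcal S_s$ when $Z_{j-L}\le0$, by (9). It also holds when $Z_{j-L}\ge1$, because $\hat c\ge0$. It is therefore valid for $\mathcal S_{s+1}$.

At a point of $\mathcal S_{s+1}$, put $Y_j=G_s\hat c+Z_j$ for all integers $j\le n$. This sequence is nonnegative and nondecreasing. By (10), $z_i\le Y_{j-L}$ for all $1\le i\le j$, and so $Y_j\le(L+1)Y_{j-L}$. If $Z_{j-BL}=0$, we obtain

$$z_j\le Y_{j-L}\le(L+1)^{B-1}Y_{j-BL}=G_{s+1}\hat c.$$

This proves (9).

Since $B^{r-1}\ge n$, the inequality $z_n\le G_r\hat c$ holds on all of $\mathcal S_r$. There we have $c\ge z_n/G_r+1-z_n\ge1/G_r$, and $G_r\le(2B^{r-2})^{(r-1)(B-1)}$. The case $r=2$ also shows that $\zeta(\mathcal S_r)\ge\zeta(\mathcal S_2)\ge2^{1-n}\ge2\delta_n$. Corollary 3 then gives $\gamma(\mathcal S_r)\ge\zeta(\mathcal S_r)/2\ge1/(2G_r)$. ∎

Taking $E$ as large as possible in Proposition 7, we obtain our first main result.

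**Corollary 9** *On $\mathcal P_M$ with objective (5), the following hold as $n\to\infty$, uniformly in $M\ge2^{n+1}$:*

1. *$\gamma(\mathcal S_2)=2^{-\Theta(n)}$;*
2. *$2^{-O(n^{1/(r-1)}\log n)}\le\gamma(\mathcal S_r)\le2^{-\Omega(n^{1/(r-1)})}$ for every fixed $r\ge2$;*
3. *$\gamma(\mathcal S_r)\to0$ if $r\le(1-\epsilon)\log n/\log\log n$ for a fixed $\epsilon>0$.*

## 4 Inequalities with $k$ slopes

We first record two facts about the nondecreasing sequence $f_k$, where $k\ge2$. Summing the recurrence gives

$$f_k(j)=1+\sum_{i=2}^{j-k+1}f_k(i)\qquad(j\ge1). \tag{11}$$

The recurrence also gives

$$f_k(j+1)\le2f_k(j)\le f_k(j+k)\qquad(j\ge1). \tag{12}$$

If (2) is valid, it remains valid when its negative $\alpha_i$ are replaced by zero, since $\mathcal P$ is closed under setting $x_i=0$. The new inequality has no additional slopes and implies the old one on $\operatorname{relax}(\mathcal P)$. We may therefore assume $\alpha\ge\mathbf 0$.

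### 4.1 Points that satisfy all $k$-slope inequalities

We continue with $\mathcal P_M$. Given numbers $1/M\le\epsilon=\bar z_1\le\bar z_2\le\dots\le\bar z_n=1$, let

$$\bar p=(\epsilon,\bar z,\bar u),\qquad\text{where}\quad\bar u_i=4\delta_i/M^3.$$

This point satisfies (4), because $\epsilon\ge2\delta_1$ and $\bar u_i\le1\le M\epsilon$. Its objective value is $c(\bar p)=\epsilon+4n/M^3$.

For $\alpha\ge\mathbf 0$ define

$$J=\Big\{j\ge2:\ \alpha_j>2\max_{i<j}\alpha_i\Big\},\qquad\lambda_j=\epsilon+\sum_{2\le i<j,\ i\notin J}\bar z_i.$$

**Lemma 10** *Let (2) be valid for $\mathcal P_M$, with $\alpha\ge\mathbf 0$. If $\alpha_1=0$, or if $\bar z_j\le\lambda_j$ for all $j\in J$, then $\bar p$ satisfies (2).*

**Proof** In our coordinates, (2) bounds $\sum_i\alpha_iu_i$ from below by an affine function of $(t,z)$. It is therefore enough to find a random point of $\mathcal P_M$ for which $(t,z)$ has mean $(\epsilon,\bar z)$ and $\sum_i\alpha_iu_i\le\sum_i\alpha_i\bar u_i$ always holds.

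First suppose that $\alpha_1=0$. Draw a binary vector $z$ with mean $\bar z$ and a nonnegative integer $\tau$ with mean $\epsilon+M\epsilon-1\ge0$. Put $t=1-Mz_1+\tau$, $u_1=a_1z_1$, and $u_i=0$ for $i\ge2$. Then $t+u(N)\ge1$, so the point is in $\mathcal P_M$. The mean of $t$ is $\epsilon$, and $\sum_i\alpha_iu_i=0$.

Now suppose that $\bar z_j\le\lambda_j$ for all $j\in J$. Draw $\omega$ uniformly from $[0,1)$. Open $j\in J\cup\{1\}$ if and only if $\omega<\bar z_j$. Open any other $j$ if and only if $\omega$ lies in $[\lambda_j,\lambda_j+\bar z_j)$ modulo one. Then $z$ has mean $\bar z$. If $\omega<\epsilon$, put $t=1$ and $u=\mathbf 0$.

If $\omega\ge\epsilon$, let $h$ be the first open commodity. It exists because $\bar z_n=1$, and $h\ne1$. We claim that $h\notin J$. Otherwise $\epsilon\le\omega<\bar z_h\le\lambda_h$. The intervals of the indices $i\notin J$ with $2\le i<h$ cover $[\epsilon,\lambda_h)$, so one of these commodities would be open, a contradiction.

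Thus $\alpha_h\le2\alpha_l$ for some $l<h$. Put $t=0$, $u_h=2\delta_h$, and $u_i=0$ for $i\ne h$. This point is in $\mathcal P_M$, and

$$\sum_i\alpha_iu_i=2\alpha_h\delta_h\le4\alpha_l\delta_l/M^3=\alpha_l\bar u_l.$$

Finally, $t$ has mean $\epsilon$, as required. ∎

**Proposition 11** *Consider $\mathcal P_M$ with objective (5).*

1. *The valid inequalities whose positive slopes lie within a factor two of one another together close at most a fraction $2/M$ of the gap. This class contains all valid one-slope inequalities and all valid inequalities derived in [1].*
2. *For $2\le k\le n$, we have $\gamma(\mathcal C_k)\le1/f_k(n)+4n/M^3$.*

**Proof** By Corollary 3, it suffices to choose $\bar z$ so that $\bar p$ satisfies the inequalities and has objective value at most the stated bound. By Lemma 10, we need only consider $\alpha_1>0$.

1. Here $J=\emptyset$. Take $\epsilon=1/M$ and $\bar z_j=1$ for $j\ge2$. Then $c(\bar p)=1/M+4n/M^3\le2/M$. The last sentence of the statement follows from Section 1.1.

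2. Take $\epsilon=1/f_k(n)$ and $\bar z_j=\epsilon f_k(j)$. By (12), $\epsilon\ge1/M$. The numbers $\alpha_j$, $j\in J\cup\{1\}$, are positive and distinct, so $|J|\le k-1$. Hence, for $j\in J$, at least $j-k$ of the indices $2,\dots,j-1$ lie outside $J$. As $\bar z$ is nondecreasing, (11) gives
$$\lambda_j\ \ge\ \epsilon+\sum_{i=2}^{j-k+1}\bar z_i\ =\ \epsilon f_k(j)\ =\ \bar z_j.\qquad∎$$

### 4.2 A guarantee for every instance

We next show that no instance is much worse than $\mathcal P_M$. Let $k\ge2$, let $\mathcal P$ be arbitrary, and let $c$ be any objective with a finite positive gap. After shifting and scaling $c$, we may assume that $\zeta(\operatorname{relax}(\mathcal P))=0$ and $\zeta(\mathcal P)=1$. Write

$$w_i=a_ix_i,\qquad u_i=a_iz_i-w_i,\qquad s=a_0+y-w(N).$$

By linear programming duality, $c$ is a nonnegative combination of the functions $s$, $y$, $w_i$, $u_i$ and $1-z_i$. Using $w_i+u_i=a_iz_i$, we can remove one of $w_i,u_i$ for each $i$ while keeping all coefficients nonnegative. This gives a partition $N=H\cup L$ and an expression

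$$c=\mu s+\sum_{i\in H}d_iu_i+\sum_{i\in L}d_iw_i+g(y,z),$$

$$g(y,z)=\kappa y+\sum_{i\in N}\big(o_iz_i+o_i'(1-z_i)\big),$$

with $\mu,\kappa,d_i,o_i,o_i'\ge0$.

Order the commodities by nondecreasing $d_ia_i$. Let $A$ be the longest initial segment with $\sum_{i\in A}d_ia_i\le1/2$. Put $\ell=|A|$ and $\eta=1/(2\ell+4)$. For $i\notin A$ we have $(\ell+1)d_ia_i>1/2$, and hence

$$d_ia_i>\eta\qquad(i\notin A). \tag{13}$$

Now relabel the commodities so that $H'=H\setminus A=\{1,\dots,h\}$ with $d_1\le\dots\le d_h$. Note that $h\le n-\ell$. Let

$$L'=\{i\in L\setminus A:\ o_i<\eta\},\qquad\sigma=\min\big(\{\mu\}\cup\{d_i:i\in L'\}\big).$$

With $d_0=0$, define for $0\le j\le h$

$$c_j=\sigma\big(s+w(L')\big)+\sum_{i\in H',\ i>j-k+1}d_{\min\{i,j\}}\,u_i+g(y,z).$$

Then $0\le c_j\le c$ on $\operatorname{relax}(\mathcal P)$. The coefficient of each $w_i$ in $-c_j$ is $0$, or $\sigma$, or one of the at most $k-1$ numbers $\sigma+d_l$ with $j-k+1<l\le j$. Thus any lower bound on $c_j$ by an affine function of $z$ is a $k$-slope inequality.

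**Lemma 12** *The following $k$-slope inequalities are valid for $\mathcal P$:*

$$c_j\ge\eta\,(z_j-Z_{j-k+1})\quad(1\le j\le h),\qquad c_h\ge\eta\,(1-Z_{h-k+1}). \tag{14}$$

**Proof** Suppose that $q\in\mathcal P$ violates one of them, with left-hand side $c_j$. Then $c_j(q)<\eta$. Moreover, either no commodity of $H'$ is open, or the first open one, $i^*$, satisfies $j-k+1<i^*\le j$. We construct a point of $\mathcal P$ with $c<1$, which contradicts $\zeta(\mathcal P)=1$.

Every $i\in L\setminus(A\cup L')$ has $o_i\ge\eta>g(q)$, so $z_i=w_i=0$ at $q$. Let $U=u(H')$ and $V=s+w(L')$, both evaluated at $q$. If $i^*$ exists, then $u_i=0$ for $i<i^*$, and $d_{\min\{i,j\}}\ge d_{i^*}$ for $i^*\le i\le h$. Therefore

$$\sigma V+d_{i^*}U+g(q)\ \le\ c_j(q)\ <\ \eta. \tag{15}$$

If $i^*$ does not exist, then $U=0$, and (15) holds with the middle term omitted.

We modify $q$ in two steps. First, if $i^*$ exists, set $u_{i^*}=U$ and set $u_i=0$ for the other $i\in H'$. This is feasible, because $U<a_{i^*}$ by (13) and (15) and the total flow is unchanged.

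Second, if $\sigma=\mu$, set $w_i=0$ for all $i\in L'$, so that $s$ becomes $V$. Otherwise $\sigma=d_b$ for some $b\in L'$, and $V<a_b$ by (13) and (15). In that case set $z_b=1$, $w_b=V$, and $w_i=0$ for the other $i\in L'$. Then $s$ becomes zero, and $g$ increases by at most $o_b<\eta$.

The resulting point belongs to $\mathcal P$. The terms $d_iu_i$ and $d_iw_i$ with $i\in A$ contribute at most $1/2$ to its objective value. By (15), the remaining terms contribute less than $2\eta\le1/2$. ∎

**Proposition 13** *For $k\ge2$, every instance with $n$ commodities and every objective with a finite positive gap satisfy*

$$\gamma(\mathcal C_k)\ \ge\ \frac1{4(k+1)f_k(n)}.$$

**Proof** Let $p\in\mathcal C_k$ and $e=c(p)/\eta$. Since $c_j(p)\le c(p)$, the inequalities (14) give

$$z_j\le e+Z_{j-k+1}\quad(1\le j\le h),\qquad 1\le e+Z_{h-k+1}.$$

By induction on $j$ and (11), we obtain $e+Z_{j-k+1}\le ef_k(j+1)$ for $0\le j\le h$. Hence $1\le ef_k(h+1)$, and

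$$c(p)\ \ge\ \frac1{2(\ell+2)\,f_k(n+1-\ell)}.$$

By (12),

$$f_k(n+1)\ \ge\ 2^{\lfloor\ell/k\rfloor}f_k(n+1-\ell)\ \ge\ \frac{\ell+1}k\,f_k(n+1-\ell).$$

Therefore $(\ell+2)f_k(n+1-\ell)\le(k+1)f_k(n+1)\le2(k+1)f_k(n)$. Our normalization gives $\gamma(\mathcal C_k)=\zeta(\mathcal C_k)$, so the claim follows. ∎

Letting $M\to\infty$ in Proposition 11 and combining it with Proposition 13, we obtain our second main result.

**Corollary 14** *For $n\ge2$ we have $\varphi(n,1)=0$. For $2\le k\le n$,*

$$\frac1{4(k+1)f_k(n)}\ \le\ \varphi(n,k)\ \le\ \frac1{f_k(n)}.$$

*In particular, for fixed $k\ge2$ we have $\varphi(n,k)=\Theta(\rho_k^{-n})$, where $\rho_k>1$ solves $\rho^{k-1}=\rho^{k-2}+1$.*

**Remark 15** *Since $f_k(n)\ge n-k+1$, a guarantee of closing one percent of the gap on all instances requires at least $n-99$ slopes. Taking $k=n-1$ in Proposition 11 also shows that $\operatorname{conv}(\mathcal P_M)$ has a facet with $n$ distinct slopes.*

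## 5 Concluding remarks

A relaxation of $\mathcal P$ can cut off every fractional extreme point, be exact on the four classical restrictions, and still leave almost the whole gap open. On the instances (1), any fixed number of rounds of split cuts closes only a vanishing fraction of the gap as $n$ grows. The same is true for any fixed number of slopes. One may take $M=2^{n+1}$, so the data can have encoding length polynomial in $n$.

The two main results are sharp in different senses. Corollary 14 determines the worst case over all instances up to a factor $4(k+1)$. Corollary 9 determines the exponent $1/(r-1)$ for the instances (1), and we do not claim that these are the worst instances for split cuts. Also, Proposition 13 does not give a separation algorithm, because the inequalities (14) depend on the optimal value.
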